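# Exact Step-Size Thresholds for Decentralized Hierarchical Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines which step sizes make Iiduka's incremental algorithm converge on several classes of triple-hierarchical problems in Euclidean space. The algorithm takes steps $\alpha_n$ for a strongly convex objective and steps $\lambda_n$ for inverse-strongly monotone operators, and then applies the constraint mappings in turn. We assume that $\lambda_n$ decreases slowly to zero, $\alpha_n=o(\lambda_n)$, and $\sum_n\alpha_n=+\infty$. With ratios understood as block averages, the following conditions are necessary and sufficient for convergence on every instance of the respective class: $\lambda_n^2/\alpha_n\to0$ for firmly nonexpansive mappings with a linear error bound; boundedness of $\lambda_n^2/\alpha_n$ for projections when Lagrange multipliers exist; $\lambda_n^{2+\gamma}/\alpha_n\to0$ when, in addition, the sets have regularity of order $\gamma\in(0,1]$; and $\lambda_n^3/\alpha_n\to0$ for polyhedra. An example with three circular cones in $\mathbb R^3$ shows that no visiting order and no adaptive choice of steps in $[0,1]$ improves the exponent three. It also shows that cyclic projections with vanishing, nonsummable relaxation parameters converge to a least-squares solution, whenever one exists, if and only if $\sum_n\lambda_n^3<+\infty$.

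**Keywords** decentralized optimization · generalized convex feasible set · hierarchical constrained convex optimization · incremental algorithm · lower bound · step size

**Mathematics Subject Classification** 65K05 · 65K15 · 90C25

## 1 Introduction

Hierarchical constraints arise when requirements have different priorities. In network resource allocation, for example, link capacities must be respected, rate demands should then be met as nearly as possible, and utility decides among the remaining allocations [8].

We consider problems with three stages. The first asks for a common fixed point of firmly nonexpansive mappings. The second is a variational inequality over these fixed points. The third selects the minimizer of a strongly convex function among its solutions.

Iiduka [8] proposed an incremental algorithm for such problems, in which one point is passed among agents who each apply their own operator. Its parameters are the second-stage step $\lambda_n$ and the third-stage step $\alpha_n$. The priorities are expressed by $\alpha_n=o(\lambda_n)$, as in both applications in [8]. The aim of [8] is to remove the restrictions in earlier analyses [7,9]. For instance, under a linear error bound, Maingé and Moudafi [9] require $\lambda_n^2=o(\alpha_n)$, so the third-stage step must not be too small.

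In this paper, we show that this restriction cannot be removed, and we find exactly how far it can be relaxed. The main contribution (Theorem 4.1) is a necessary and sufficient condition for each of four types of first stage. For $\lambda_n=(n+1)^{-a}$ and $\alpha_n=(n+1)^{-b}$ with $0<a<b\le1$, it reads as follows.

| First stage | Convergence on all instances if and only if |
|---|---|
| Firmly nonexpansive mappings with a linear error bound | $b<2a$ |
| Projections onto convex sets, multipliers exist | $b\le2a$ |
| The same, with $\gamma$-regular sets, $0<\gamma\le1$ | $b<(2+\gamma)a$ |
| Projections onto polyhedra, or a single projection | $b<3a$ |

The third row covers finitely many convex $C^{1,\gamma}$ inequalities with a Slater point. The second-stage operators are inverse-strongly monotone, and no error bound is imposed on that stage. Boundedness of the iterates is proved rather than assumed.

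A second contribution (Theorem 4.2) is a single example in which the cubic condition is necessary for every visiting order and all steps in $[0,1]$, including adaptive and random ones. Its second stage is a least-squares compromise between inconsistent constraints, as in the applications in [8]. The example also gives the exact summability condition for under-relaxed cyclic projections (Theorem 4.3).

Section 2 collects preliminaries. Section 3 defines the problem classes and discusses earlier results. Section 4 states and proves the thresholds and gives applications. Section 5 concludes the paper.

## 2 Mathematical preliminaries

We work in $\mathbb R^N$ with the Euclidean inner product. The distance to a nonempty closed convex set $C$ is $\mathrm d(\cdot,C)$, and $P_C$ is the projection onto $C$. We write $r_+:=\max\{r,0\}$. The standard facts below can be found in [3,13].

### 2.1 Convexity and monotonicity

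An operator $A$ is *$\kappa$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ for all $x,y$. In that case $\mathrm{Id}-\lambda A$ is nonexpansive for $0\le\lambda\le2\kappa$. A mapping $T$ is *firmly nonexpansive* if
$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2$$
for all $x,y$. Both $P_C$ and $\mathrm{Id}-P_C$ are firmly nonexpansive, equivalently $1$-inverse-strongly monotone. For continuous monotone $A$, the set
$$\mathrm{VI}(C,A):=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}$$
is closed and convex. It is a singleton if $A$ is Lipschitz continuous and strongly monotone on $C$.

For $z\in C$, the sets $(C-z)/\lambda$ increase as $\lambda\downarrow0$. The closure of their union is the tangent cone $\mathrm{Tan}_C(z)$, whose polar is the normal cone $\mathrm N_C(z)$. Hence
$$\lim_{\lambda\downarrow0}\lambda^{-1}\mathrm d(z+\lambda h,C)=\mathrm d(h,\mathrm{Tan}_C(z)).\tag{1}$$

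For $\gamma\in(0,1]$, we call $C$ *$\gamma$-regular at $z$* if $\mathrm{Tan}_C(z)$ is polyhedral and
$$\mathrm d(z+\lambda h,C)=\mathcal O(\lambda^{1+\gamma})\quad\text{for each }h\in\mathrm{Tan}_C(z).$$
Polyhedra are $1$-regular.

Another example is $C=\{x:\varphi_l(x)\le0,\ l=1,\dots,m\}$, where the $\varphi_l$ are convex with locally $\gamma$-Hölder gradients and are all negative at some point $\hat x$. Its tangent cone is given by the active gradients. Along a tangent direction the violation is $\mathcal O(\lambda^{1+\gamma})$, and moving a fraction $\mathcal O(\lambda^{1+\gamma})$ of the way to $\hat x$ restores feasibility.

### 2.2 Block averages

Fix $(\alpha_n)\subset[0,1]$. A *block* is a finite interval $W$ of integers with $\sum_{n\in W}\alpha_n\le1$. For a nonnegative sequence $(e_n)$, define
$$\Theta(e_n):=\lim_{m\to\infty}\ \sup\Big\{\sum_{n\in W}e_n:\ W\text{ is a block},\ \min W\ge m\Big\}\in[0,+\infty].$$
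The functional $\Theta$ is monotone, subadditive and positively homogeneous. It vanishes on summable sequences and on sequences that are $o(\alpha_n)$. If $0<\alpha_n\to0$ and $\sum_n\alpha_n=+\infty$, then $\Theta(e_n)=\lim_n e_n/\alpha_n$ whenever this limit exists in $[0,+\infty]$. If $\alpha_n\equiv0$, then $\Theta(e_n)=0$ means $\sum_ne_n<+\infty$.

**Proposition 2.1** *Let $\alpha_n\to0$, $\sum_n\alpha_n=+\infty$ and $c>0$. If nonnegative sequences satisfy $a_{n+1}\le(1-c\alpha_n)a_n+e_n$ for large $n$, then*
$$\limsup_n a_n\le\frac{\Theta(e_n)}{1-\exp(-c/2)}.$$

*Proof* Choose $m$ such that the recursion holds and $\alpha_n\le1/2$ for $n\ge m$. Then
$$a_{n+1}\le a_m\exp\Big(-c\sum_{i=m}^n\alpha_i\Big)+\sum_{l=m}^ne_l\exp\Big(-c\sum_{i=l+1}^n\alpha_i\Big).$$
Cut $[m,n]$, starting from the right, into maximal blocks $W_0,W_1,\dots$. All but the leftmost have $\alpha$-sum at least $1/2$, so the weight of $e_l$ for $l\in W_i$ is at most $\exp(-ci/2)$. Sum the geometric series, let $n\to\infty$, and then let $m\to\infty$. □

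**Proposition 2.2** *Suppose that a convergent real sequence $(\Psi_n)$ satisfies $\Psi_{n+1}-\Psi_n\ge e_n-\epsilon_n\alpha_n$ for large $n$, where $e_n\ge0$ and $\epsilon_n\to0$. Then $\Theta(e_n)=0$.*

*Proof* For a block $[m,n]$ with $m$ large, $\sum_{l=m}^ne_l\le\Psi_{n+1}-\Psi_m+\sup_{l\ge m}|\epsilon_l|$. □

## 3 Triple-hierarchical problem and its constraint classes

**Assumption 3.1**

- (A1) $T_1,\dots,T_K\colon\mathbb R^N\to\mathbb R^N$ are firmly nonexpansive, and $C:=\bigcap_k\mathrm{Fix}(T_k)\ne\emptyset$.
- (A2) $A_1,\dots,A_J\colon\mathbb R^N\to\mathbb R^N$ are $\kappa$-inverse-strongly monotone for some $\kappa>0$, and $S:=\mathrm{VI}(C,A)\neq\emptyset$, where $A:=\sum_jA_j$.
- (A3) $f_1,\dots,f_I\colon\mathbb R^N\to\mathbb R$ have Lipschitz continuous gradients, and $f:=\sum_if_i$ is $\beta$-strongly convex.

This is the setting of [8], except that only the sum $f$ needs to be strongly convex.

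**Problem 3.1** *Under Assumption 3.1, find the unique minimizer $x^\star$ of $f$ over $S$.*

Put $T:=T_K\cdots T_1$. We distinguish the following classes of instances.

- **(E)** For every bounded set $B$ there is $\rho>0$ with $\|x-Tx\|\ge\rho\,\mathrm d(x,C)$ on $B$.
- **(P$_0$)** Each $T_k$ is the projection onto a closed convex set $C_k$, and multipliers exist: $-A(x^\star)\in\sum_k\mathrm N_{C_k}(x^\star)$.
- **(P$_\gamma$)**, $0<\gamma\le1$: (P$_0$) holds and every $C_k$ is $\gamma$-regular at $x^\star$.
- **(P$_*$)** Each $T_k$ is the projection onto a polyhedron, or $K=1$ and $T_1$ is any projection.

Multipliers exist whenever some point lies in all the polyhedral $C_k$ and in the relative interiors of the others [13, Corollary 23.8.1]. In particular, (P$_*$) implies (P$_0$).

### 3.1 Related problems and their algorithms

Maingé and Moudafi [9] analyzed a centralized method under the error bound $\|x-Tx\|\ge\rho\,\mathrm d(x,C)^\theta$ and the condition $\lambda_n^{1+1/\theta}=o(\alpha_n)$. Our sufficient condition for (E) adapts their case $\theta=1$ to the incremental method. The analysis in [7] assumes a rate for the residuals of the iterates, and the trilevel analysis in [14] uses error bounds when the lower stages have no common solution. The classical convergence theorems for incremental subgradients [12] and incremental constraint projections [15] use square-summable steps.

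For smooth finite sums, Mishchenko, Khaled and Richtárik [10,11] obtained a cubic error per pass by comparing the iterates with a path built from the gradients at a solution. Their setting allows one proximal step per pass. Lemma 4.1 below is their argument, written for inverse-strongly monotone operators.

With several projections, the comparison path must also be placed correctly relative to all the sets. We do this in Lemma 4.2. The idea of finding the displacements of a projection cycle from a dual problem, even when no cycle exists, appears in [1].

De Pierro [6] conjectured that the limit cycles of under-relaxed cyclic projections approach a least-squares solution as the relaxation vanishes. Positive results appear in [2]. Cominetti, Roshchina and Williamson [5] disproved the conjecture with three compact convex sets in $\mathbb R^3$ whose cycles fail to converge. Their example is the closest predecessor of our three cones. Ours treats arbitrary steps and orders and identifies the exact threshold.

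**Remark 3.1** In the manuscript version of [8], Theorem 4.1 is stated with $\lambda_n=o(\alpha_n)$, and it does not hold in that form. Take $N=I=J=K=1$, $T_1=\mathrm{Id}$, $A_1x=x-1$ and $f(x)=x^2/2$. The solution is $1$, but $x_{n+1}=(1-\lambda_n)(1-\alpha_n)x_n+\lambda_n$ tends to $0$. The corrected version of [14] establishes the same effect for a related method. Algorithms 2 and 3 of [8] exchange the two step sizes, and that is the regime studied here.

## 4 Incremental algorithm and its step-size thresholds

For a permutation $\pi$ of $\{1,\dots,J\}$, define
$$F_\alpha:=(\mathrm{Id}-\alpha\nabla f_I)\cdots(\mathrm{Id}-\alpha\nabla f_1),\qquad
\Phi^\pi_\lambda:=T\,(\mathrm{Id}-\lambda A_{\pi(J)})\cdots(\mathrm{Id}-\lambda A_{\pi(1)}).$$

**Algorithm 1** Given $x_0\in\mathbb R^N$ and permutations $\pi_n$, set
$$x_{n+1}:=\Phi^{\pi_n}_{\lambda_n}(F_{\alpha_n}x_n)\qquad(n\ge0).$$

The algorithm of [8] is the case in which every $\pi_n$ is the identity.

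**Assumption 4.1** *The sequences $(\alpha_n),(\lambda_n)\subset(0,1]$ satisfy the following.*

- (S1) *$(\lambda_n)$ is nonincreasing and tends to $0$.*
- (S2) *$\sum_n\alpha_n=+\infty$ and $\alpha_n/\lambda_n\to0$.*
- (S3) *$\lambda_n/\lambda_{n+1}=1+\mathcal O(\alpha_n)$.*

The power laws in Section 1 satisfy Assumption 4.1. So do all steps in $(0,1]$ admitted for Algorithms 2 and 3 of [8]. We write $\Theta_p:=\Theta(\lambda_n^p)$. We say that Algorithm 1 *solves a class* if $x_n\to x^\star$ for every instance in the class, every initial point and all permutations.

**Theorem 4.1** *Under Assumptions 3.1 and 4.1, Algorithm 1 solves*

1. *the class* (E) *if and only if $\Theta_2=0$;*
2. *the class* (P$_0$) *if and only if $\Theta_2<+\infty$;*
3. *the class* (P$_\gamma$), *$0<\gamma\le1$, if and only if $\Theta_{2+\gamma}=0$;*
4. *the class* (P$_*$) *if and only if $\Theta_3=0$.*

*When a condition fails, the class contains an instance with $N\le3$ on which $x_n\not\to x^\star$ for every initial point and all permutations. In parts 1, 3 and 4, this instance does not depend on the steps. In parts 2 and 3, it has two constraint sets with a common interior point.*

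Thus the quadratic condition of [9] is exact for general mappings, but not for projections. For example, the schedule $\lambda_n=(n+1)^{-1/2}$, $\alpha_n=(n+1)^{-1}$ solves (P$_0$) and does not solve (E).

The lower bound in part 4 extends well beyond Algorithm 1. Consider the self-dual circular cone
$$\mathcal Q:=\{c\in\mathbb R^3:\ c_1,c_3\ge0,\ c_2^2\le2c_1c_3\}.$$
Let $D_1:=(1,0,0)+\mathcal Q$, and let $D_2,D_3$ be its rotations through $\pm2\pi/3$ about the third coordinate axis. Put $A_j:=\mathrm{Id}-P_{D_j}$, which is the gradient of $\frac12\mathrm d(\cdot,D_j)^2$.

**Theorem 4.2** *The minimizers of $\sum_j\mathrm d(\cdot,D_j)^2$ form the ray $S=\{(0,0,t):t\ge0\}$. Let $x^\star\in S$, let $j_n\in\{1,2,3\}$ and $\alpha_n,\lambda_n\in[0,1]$ be arbitrary, and let*
$$x_{n+1}=(\mathrm{Id}-\lambda_nA_{j_n})\big(x_n-\alpha_n(x_n-x^\star)\big).\tag{2}$$
*If $x_n\to x^\star$, then $\Theta(\lambda_n^3)=0$.*

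This statement holds for each individual trajectory, so the indices and steps may be random or depend on the iterates. It also covers proximal steps, since the proximal mapping of $\frac\tau2\mathrm d(\cdot,D_j)^2$ is $\mathrm{Id}-\frac{\tau}{1+\tau}A_j$.

### 4.1 Proof of sufficiency in Theorem 4.1

Condition (S3) is not used in this subsection. Fix $z\in S$, and put $v_j:=A_jz$ and $v:=\sum_jv_j$. We use the following criterion:
$$\bar x\in C,\quad A_j\bar x=v_j\text{ for all }j,\quad\langle v,\bar x-z\rangle=0\quad\Longrightarrow\quad\bar x\in S.\tag{3}$$
Indeed, under these conditions $\langle A\bar x,y-\bar x\rangle=\langle v,y-z\rangle\ge0$ for $y\in C$.

We compare the iterates with a shifted point $z_\lambda:=z+\lambda h$. The vector $h$ will not depend on $\pi$, and there are finitely many permutations. We may therefore take $\pi$ to be the identity in Lemmas 4.1 and 4.3, and we omit it from the notation. Given $x$, set
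$$y_0:=x,\qquad y_j:=y_{j-1}-\lambda A_jy_{j-1},\qquad w_j:=A_jy_{j-1}-v_j.$$

**Lemma 4.1** *Let $H:=\|h\|+\sum_j\|v_j\|$ and $0<\lambda\le\kappa/2$. Then*
$$\|y_J-z_\lambda+\lambda v\|^2\le\|x-z_\lambda\|^2-\kappa\lambda\sum_j\|w_j\|^2+\frac{2JH^2}{\kappa}\lambda^3.$$

*Proof* Put $\bar y_j:=z_\lambda-\lambda(v_1+\dots+v_j)$, so that $\|\bar y_j-z\|\le\lambda H$. We have $y_j-\bar y_j=y_{j-1}-\bar y_{j-1}-\lambda w_j$ and $\langle w_j,y_{j-1}-z\rangle\ge\kappa\|w_j\|^2$. Therefore
$$\|y_j-\bar y_j\|^2\le\|y_{j-1}-\bar y_{j-1}\|^2-(2\kappa-\lambda)\lambda\|w_j\|^2+2\lambda^2H\|w_j\|.$$
Use $2\lambda^2H\|w_j\|\le\frac\kappa2\lambda\|w_j\|^2+\frac2\kappa H^2\lambda^3$ and sum over $j$. □

The next lemma chooses $h$ so that the comparison path returns from $z_\lambda-\lambda v$ to $z_\lambda$ by approximate projections onto the tangent cones.

**Lemma 4.2** *Let $\mathcal T_1,\dots,\mathcal T_K$ be closed convex cones with polars $\mathcal N_k$, and suppose that $-v\in\sum_k\mathcal N_k$. There are $u_k\in\mathcal N_k$ with $\sum_ku_k=-v$ and the following property. For every $\epsilon>0$ there is $h$ such that the vectors $h_k:=h+\sum_{l>k}u_l$ satisfy*
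$$\mathrm d(h_k,\mathcal T_k)\le\epsilon,\qquad\langle u_k,h_k\rangle\ge-\epsilon\qquad(k=1,\dots,K).\tag{4}$$
*If the cones are polyhedral, one can take $\epsilon=0$. If $K=1$, one can take $\epsilon=0$ and $h=0$.*

*Proof* The set $U:=\{u\in\prod_k\mathcal N_k:\sum_ku_k=-v\}$ is nonempty, closed and convex. Define a linear map on $\mathbb R^{NK}$ by $(Lu)_k:=\sum_{l>k}u_l$. If $\sum_kg_k=0$, then
$$\langle Lg,g\rangle=\sum_{k<l}\langle g_k,g_l\rangle=-\tfrac12\|g\|^2.$$
Hence $-L$ is strongly monotone on $U$. Let $u$ be the point of $\mathrm{VI}(U,-L)$, so that
$$\langle Lu,u'-u\rangle\le0\qquad(u'\in U).\tag{5}$$

Consider the convex cone
$$\mathcal G:=\Big\{\big((t_k-h)_{k=1}^K,\tau\big):\ t_k\in\mathcal T_k,\ h\in\mathbb R^N,\ \tau\ge-\sum_k\langle u_k,t_k\rangle\Big\}.$$
If $(g,-\eta)$ lies in its polar, then $\eta\ge0$, $\sum_kg_k=0$, and $g_k+\eta u_k\in\mathcal N_k$ for all $k$. Consequently,
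$$u+\frac{g}{1+\eta}=\frac{u+(g+\eta u)}{1+\eta}\in U,$$
and (5) gives $\langle Lu,g\rangle\le0$. By the bipolar theorem, $(Lu,0)$ lies in the closure of $\mathcal G$.

Thus we can choose $h$ and $t_k\in\mathcal T_k$ so that all the norms $\|h_k-t_k\|$ and the sum $-\sum_k\langle u_k,t_k\rangle$ are arbitrarily small. Every term $-\langle u_k,t_k\rangle$ is nonnegative, so (4) follows.

If the cones are polyhedral, then $\mathcal G$ is polyhedral and hence closed, which gives (4) with $\epsilon=0$. The case $K=1$ is immediate. □

**Lemma 4.3** *Let $z=x^\star$, and let $p=2,\ 2,\ 2+\gamma,\ 3$ for the classes* (E), (P$_0$), (P$_\gamma$), (P$_*$), *respectively. For every closed ball $B$ there are $h\in\mathbb R^N$ and $M>0$ with the following properties.*

(a) *For all sufficiently small $\lambda>0$ and all $x\in B$,*
$$\|\Phi_\lambda x-z_\lambda\|^2\le\|x-z_\lambda\|^2+M\lambda^p.$$

(b) *For every $\delta>0$ there is $c>0$ such that, whenever $0<\lambda\le c$, $x\in B$ and $\mathrm d(x,S)\ge\delta$,*
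$$\|\Phi_\lambda x-z_\lambda\|^2\le\|x-z_\lambda\|^2-c\lambda.$$

*In the class* (P$_0$), *$M>0$ may be prescribed arbitrarily. If $K=1$ and $T_1$ is a projection, the conclusions hold with $p=3$ and $h=0$ for every $z\in S$, and* (a) *holds on all of $\mathbb R^N$.*

*Proof* We first treat the three projection classes. Apply Lemma 4.2 with $\mathcal T_k=\mathrm{Tan}_{C_k}(z)$, and note that $h_0=h-v$ and $h_K=h$. Set
$$q_0:=y_J,\quad q_k:=P_{C_k}q_{k-1},\quad\nu_k:=q_{k-1}-q_k,\quad\bar q_k:=z+\lambda h_k,\quad\delta_k:=\mathrm d(\bar q_k,C_k).$$
Since $q_{k-1}-\bar q_{k-1}=(q_k-\bar q_k)+(\nu_k-\lambda u_k)$,
$$\|q_k-\bar q_k\|^2=\|q_{k-1}-\bar q_{k-1}\|^2-\|\nu_k-\lambda u_k\|^2+2\langle\nu_k,\bar q_k-q_k\rangle+2\lambda\langle u_k,q_k-\bar q_k\rangle.$$
Because $\nu_k\in\mathrm N_{C_k}(q_k)$,
$$2\langle\nu_k,\bar q_k-q_k\rangle\le2\|\nu_k\|\delta_k\le\tfrac12\|\nu_k-\lambda u_k\|^2+2\delta_k^2+2\lambda\|u_k\|\delta_k.$$
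By (4), $\langle u_k,q_k-\bar q_k\rangle\le-\langle u_k,z-q_k\rangle+\lambda\epsilon$. Summing over $k$ and using Lemma 4.1, we obtain
$$\|\Phi_\lambda x-z_\lambda\|^2\le\|x-z_\lambda\|^2-\Delta(x,\lambda)+R(\lambda)\tag{6}$$
for all $x\in\mathbb R^N$ and $\lambda\le\kappa/2$, where
$$\Delta:=\kappa\lambda\sum_j\|w_j\|^2+\sum_k\Big(\tfrac12\|\nu_k-\lambda u_k\|^2+2\lambda\langle u_k,z-q_k\rangle\Big),$$
$$R:=\frac{2JH^2}\kappa\lambda^3+2\sum_k\big(\delta_k^2+\lambda\|u_k\|\delta_k+\epsilon\lambda^2\big).$$
Every term of $\Delta$ is nonnegative, since $u_k\in\mathrm N_{C_k}(z)$. The quantity $R$ does not depend on $x$.

In the class (P$_0$), (1) and (4) yield
$$\limsup_{\lambda\downarrow0}R(\lambda)/\lambda^2\le2\sum_k(\epsilon^2+\epsilon\|u_k\|+\epsilon).$$
The vectors $u_k$ do not depend on $\epsilon$, so this bound can be made smaller than any prescribed $M$.

In the class (P$_\gamma$), take $\epsilon=0$. Then $\delta_k=\mathcal O(\lambda^{1+\gamma})$ and $R=\mathcal O(\lambda^{2+\gamma})$.

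In the class (P$_*$), take $\epsilon=0$, with $h=0$ if $K=1$. Then $\delta_k=0$ for small $\lambda$, and $R=\mathcal O(\lambda^3)$. This proves (a). For $K=1$, the argument applies at every $z\in S$.

If (b) fails, there are sequences $\lambda\to0$ and $x\to\bar x\notin S$ along which, by (6) and $R=o(\lambda)$, we have $\Delta/\lambda\to0$. Then $w_j\to0$ and $\nu_k\to0$, and all the points $y_j,q_k$ tend to $\bar x$. Hence $\bar x\in C$, $A_j\bar x=v_j$ for all $j$, and $\langle u_k,z-\bar x\rangle=0$ for all $k$. Summing over $k$ gives $\langle v,\bar x-z\rangle=0$, which contradicts (3).

For the class (E), take $h=0$ and write $y:=y_J$ and $d:=\mathrm d(y,C)$. The point $y$ stays in a bounded set for $x\in B$ and $\lambda\le1$. Firm nonexpansivity, the Cauchy–Schwarz inequality and the error bound give
$$\|Ty-z\|^2\le\|y-z\|^2-\tfrac1K\|y-Ty\|^2\le\|y-z\|^2-\tfrac{\rho^2}Kd^2.$$
Moreover,
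$$\|y-z\|^2\le\|y-z+\lambda v\|^2-2\lambda\langle v,P_Cy-z\rangle+2\lambda\|v\|d.$$
Lemma 4.1 and Young's inequality now give (6) on $B$, with $R=\mathcal O(\lambda^2)$ and
$$\Delta=\kappa\lambda\sum_j\|w_j\|^2+\tfrac{\rho^2}{2K}d^2+2\lambda\langle v,P_Cy-z\rangle.$$
These terms are again nonnegative. This proves (a), and (b) follows from (3) as before. □

**Lemma 4.4** *In each part of Theorem 4.1, the stated condition implies $x_n\to x^\star$.*

*Proof* For every ball $B$ and every $\epsilon>0$, Lemma 4.3 provides $h$ and $M$ with $M\Theta_p\le\epsilon$. Lipschitz continuity of the gradients gives
$$F_\alpha x=x-\alpha\nabla f(x)+\mathcal O\big(\alpha^2(1+\|x\|)\big).\tag{7}$$

We first prove boundedness. Let $B$ have center $x^\star$ and radius $2$, and take $\epsilon=1$. Let $b_\lambda(x):=(\|x-z_\lambda\|-1)_+$ be the distance from $x$ to the unit ball about $z_\lambda$. For small $\lambda$, that ball lies in $B$ and $\Phi_\lambda$ is nonexpansive. Applying (a) at the point of the ball nearest to $x$ gives
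$$b_\lambda(\Phi_\lambda x)\le b_\lambda(x)+M\lambda^p\qquad(x\in\mathbb R^N).$$
The mapping $\mathrm{Id}-\alpha\nabla f$ has Lipschitz constant at most $1-\beta\alpha+\mathcal O(\alpha^2)$. By (7), there is $M_1$ such that, for small $\alpha$ and $\lambda$,
$$\|F_\alpha x-z_\lambda\|\le(1-\beta\alpha/2)\|x-z_\lambda\|+M_1\alpha\qquad(x\in\mathbb R^N).$$
Hence, for large $n$,
$$b_{\lambda_{n+1}}(x_{n+1})\le(1-\beta\alpha_n/2)\,b_{\lambda_n}(x_n)+M_1\alpha_n+M\lambda_n^p+\|h\|(\lambda_n-\lambda_{n+1}).$$
Proposition 2.1 shows that $(x_n)$ is bounded.

Now let $B$ contain all the points $\tilde x_n:=F_{\alpha_n}x_n$. Fix $\epsilon>0$ and choose $h,M$ accordingly. Put $a_n:=\|x_n-z_{\lambda_n}\|^2$ and $G:=\|\nabla f(x^\star)\|$. Strong convexity and the optimality of $x^\star$ on $S$ imply
$$\langle\nabla f(x),x-x^\star\rangle\ge\beta\|x-x^\star\|^2-G\,\mathrm d(x,S).$$
Together with (7) and $z_{\lambda_n}\to x^\star$, this yields
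$$\|\tilde x_n-z_{\lambda_n}\|^2\le(1-2\beta\alpha_n)a_n+2G\alpha_n\mathrm d(\tilde x_n,S)+o(\alpha_n).$$

If $\mathrm d(\tilde x_n,S)<\epsilon$, apply (a). Otherwise apply (b) with $\delta=\epsilon$. In the latter case, (S2) shows that $c\lambda_n$ absorbs $2G\alpha_n\mathrm d(\tilde x_n,S)$ for large $n$. In both cases,
$$a_{n+1}\le(1-2\beta\alpha_n)a_n+2G\epsilon\alpha_n+M\lambda_n^p+o(\alpha_n)+\mathcal O(\lambda_n-\lambda_{n+1}).$$
Proposition 2.1 gives
$$\limsup_n\|x_n-x^\star\|^2\le\frac{(2G+1)\epsilon}{1-\exp(-\beta)}.$$
Since $\epsilon$ is arbitrary, $x_n\to x^\star$. □

### 4.2 Proofs of necessity in Theorem 4.1 and of Theorem 4.2

In all the examples, $I=1$ and $f(x)=\frac12\|x-x^\star\|^2$ for a specified point $x^\star\in S$.

**Lemma 4.5** *For every $p\in(1,2]$, there is an instance in $\mathbb R^2$ on which, under Assumption 4.1, $x_n\to x^\star$ implies $\Theta_p=0$. For $p=2$, it belongs to* (E).

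*Proof* Take $J=K=1$ and
$$\Omega:=\{(\sigma,\tau):\tau\le-|\sigma|^p/p\},\qquad T_1:=\mathrm{Id}-P_\Omega,\qquad A_1:\equiv(-1,0).$$
Then $S=C=\mathrm N_\Omega(0)=\{0\}\times[0,+\infty)$. Let $x^\star:=(0,1)$.

For $p=2$ and $P_\Omega x=(\sigma,\tau)$, we have $T_1x=\mu(\sigma,1)$ with $0\le\mu\le\|x\|$. Thus
$$\mathrm d(x,C)\le\|x-(0,\mu)\|\le(1+\|x\|)\|x-T_1x\|,$$
which proves (E).

For general $p$, write $x_n=(s_n,t_n)$, and let $(\sigma_n,\tau_n)\in\Omega$ be the vector subtracted by $T_1$ in iteration $n$. Then
$$s_{n+1}=(1-\alpha_n)s_n+\lambda_n-\sigma_n,\qquad t_{n+1}=t_n-\alpha_n(t_n-1)-\tau_n.$$
By convexity,
$$-\tau_n\ge|\sigma_n|^p/p\ge\lambda_n^p/p+\lambda_n^{p-1}(s_n-s_{n+1}-\alpha_ns_n).$$
Suppose that $x_n\to x^\star$. Then $\Psi_n:=t_n+\lambda_n^{p-1}(s_n-1)$ converges, and
$$\Psi_{n+1}-\Psi_n\ge\lambda_n^p/p+(\lambda_n^{p-1}-\lambda_{n+1}^{p-1})(1-s_{n+1})-o(\alpha_n).$$
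The middle term is eventually nonnegative, so Proposition 2.2 gives $\Theta_p=0$. □

This proves necessity in part 1. Taking $p$ close to $1$ also shows that no power-law schedule with $0<a<b\le1$ solves all instances of Problem 3.1.

For parts 2 and 3, let $\omega\colon\mathbb R\to\mathbb R$ be convex and continuously differentiable, with $\omega=0$ on $(-\infty,0]$. The function
$$\psi(r):=r\omega'(r)-\omega(r)$$
is nonnegative and nondecreasing on $[0,+\infty)$. In coordinates $(s,\xi,t)$, define
$$C_1:=\operatorname{cl}\{t>0,\ s\ge t\,\omega(\xi/t)\},\quad C_2:=\{\xi\le0\},\quad A_1:\equiv(1,-1,0),\quad x^\star:=(0,0,1).\tag{8}$$
The set $C_1$ is convex, being the closed epigraph of a perspective function.

For every $\omega$, the intersection $C$ is the orthant $\{s\ge0,\ \xi\le0,\ t\ge0\}$, and $S=\{(0,0,t):t\ge0\}$. In particular, $C$ has an interior point, so (P$_0$) holds. Changing $\omega$ leaves the optimization problem unchanged and alters only how its constraint is split between two agents.

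**Lemma 4.6** *Under Assumption 4.1, if $x_n\to x^\star$ on the instance* (8), *then $\Theta(\lambda_n\psi(\lambda_n/2))=0$.*

*Proof* Write $x_n=(s_n,\xi_n,t_n)$. For $n\ge1$, we have $s_n\ge0$ and $\xi_n\le0$. The projection onto $C_2$ changes only the second coordinate. For large $n$, we may therefore write the output of $P_{C_1}$ as $(s_{n+1},r_nt_{n+1},t_{n+1})$ with $t_{n+1}>0$. The optimality conditions for this projection are
$$\begin{aligned}
s_{n+1}&=(1-\alpha_n)s_n-\lambda_n+\mu_n,\\
r_nt_{n+1}&=(1-\alpha_n)\xi_n+\lambda_n-\mu_n\omega'(r_n),\\
t_{n+1}&=t_n-\alpha_n(t_n-1)+\mu_n\psi(r_n),
\end{aligned}\tag{9}$$
where $\mu_n\ge0$, and $s_{n+1}=t_{n+1}\omega(r_n)$ if $\mu_n>0$.

Considering the two signs of $r_n$ in the second equation shows that
$$\xi_{n+1}=\min\{0,r_nt_{n+1}\}=\min\{0,(1-\alpha_n)\xi_n+\lambda_n\}.$$
Since $\sum_n\lambda_n=+\infty$, we have $\xi_n=0$ for all large $n$. Then $0<r_nt_{n+1}\le\lambda_n$. As $\omega'(0)=0$, it follows from (S3) that
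$$t_{n+1}\omega(r_n)=o(\lambda_n)=o(\lambda_{n+1}).$$

If $\mu_n$ were zero for all large $n$, the first equation would drive $s_n$ below zero. So $\mu_n>0$ for arbitrarily large $n$. For such a large $n$, we have $s_{n+1}<\lambda_{n+1}$, and the first equation forces $\mu_{n+1}>0$. Thus $\mu_n>0$ for all large $n$, and $s_n=o(\lambda_n)$.

The first two equations in (9) now give $\mu_n/\lambda_n\to1$ and $r_n/\lambda_n\to1$. By the third,
$$t_{n+1}-t_n\ge\tfrac12\lambda_n\psi(\lambda_n/2)-o(\alpha_n).$$
Apply Proposition 2.2 with $\Psi_n=t_n$. □

*Necessity in part 3.* Take $\omega(r)=r_+^{1+\gamma}$. The tangent cone of $C_1$ at $x^\star$ is $\{s\ge0\}$. For a tangent vector $h$, increasing the first coordinate of $x^\star+\lambda h$ by $\mathcal O(\lambda^{1+\gamma})$ puts it in $C_1$. Hence the instance belongs to (P$_\gamma$). Since $\psi(r)=\gamma r^{1+\gamma}$ for $r\ge0$, Lemma 4.6 shows that convergence to $x^\star$ requires $\Theta_{2+\gamma}=0$. □

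*Necessity in part 2.* Suppose that $\Theta_2=+\infty$. Choose blocks $W_i$ $(i\ge1)$ with $\min W_i\to\infty$ and $\sum_{n\in W_i}\lambda_n^2\ge2^i$. Put $\ell_i:=\min_{n\in W_i}\lambda_n$. By (S3), there is $\Lambda$, independent of $i$, such that $\lambda_n\le\Lambda\ell_i$ on $W_i$. Define
$$\omega(r):=\sum_{i\ge1}2^{-i}\int_0^{r_+}\min\{1,2\tau/\ell_i\}\,d\tau.$$
The differentiated series converges uniformly, so $\omega$ is convex and continuously differentiable.

Each summand contributes nonnegatively to $\psi$, and the $i$th contributes $2^{-i}\ell_i/4$ when $r\ge\ell_i/2$. Therefore
$$\sum_{n\in W_i}\lambda_n\psi(\lambda_n/2)\ge\frac{2^{-i}}{4\Lambda}\sum_{n\in W_i}\lambda_n^2\ge\frac1{4\Lambda}.$$
By Lemma 4.6, $x_n\not\to x^\star$. □

It remains to treat the three cones. For $x=(s,\xi,t)$, define
$$\Pi(x):=\operatorname{Re}(s+\mathrm i\xi)^3=s^3-3s\xi^2.$$
This cubic is invariant under the rotations that permute the cones, so one potential will serve for all three projections.

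**Lemma 4.7** *Let $\bar x=(0,0,\bar t)$ with $\bar t\ge0$. There are a ball $V$ about $\bar x$ and $M>0$ such that $\Psi(x):=\Pi(x)+Mt$ satisfies*
$$\Psi(x-\lambda A_jx)\ge\Psi(x)+\lambda^3/32\qquad(x\in V,\ \lambda\in[0,1],\ j=1,2,3).$$

*Proof* By symmetry, assume $j=1$. Put $d:=P_{D_1}x-x$ and $c:=P_{D_1}x-(1,0,0)$. Since $\mathcal Q$ is self-dual,
$$c,d\in\mathcal Q,\qquad\langle c,d\rangle=0.\tag{10}$$
At $\bar x$, we have $d=(1,0,0)$ and $c=(0,0,\bar t)$. By continuity, we can choose $V$ on which $1/2\le d_1\le2$, $|s|\le1$ and $c_3\le\bar t+1$.

By (10), $c_1d_1\le|c_2||d_2|$, and hence
$$c_2^2d_1\le2c_1c_3d_1\le2c_3|c_2||d_2|.$$
Thus $|c_2|\le4c_3|d_2|$. Write $(s',\xi',t'):=x+\lambda d$ and $H:=4\bar t+5$. Since $\xi=c_2-d_2$ and $\xi'=c_2-(1-\lambda)d_2$, we obtain
$$|\xi|,|\xi'|\le H|d_2|,\qquad d_2^2\le2d_1d_3\le4d_3.$$
Consequently,
$$s'\xi'^2-s\xi^2=\lambda d_1\xi'^2+\lambda sd_2(\xi+\xi')\le\lambda(2H^2+2H)d_2^2\le16H^2(t'-t).$$
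Also,
$$s'^3-s^3\ge(s'-s)^3/4\ge\lambda^3/32.$$
The assertion follows with $M:=48H^2$. □

*Proof of Theorem 4.2* Let $\mathbf e_j$ be the apex of $D_j$. These are unit vectors with sum zero, and $\mathrm d(x,D_j)\ge(1-\langle\mathbf e_j,x\rangle)_+$. Hence $\sum_j\mathrm d(x,D_j)^2\ge3$, and equality requires $s=\xi=0$. On that axis, $\mathrm d(x,D_j)^2=1+(-t)_+^2$. This identifies $S$.

Suppose that the sequence (2) converges to $x^\star$, and apply Lemma 4.7 at $\bar x=x^\star$. Since $\Psi$ is Lipschitz continuous on $V$, for large $n$ we have
$$\Psi(x_{n+1})-\Psi(x_n)\ge\lambda_n^3/32-\mathcal O(\alpha_n\|x_n-x^\star\|).$$
Proposition 2.2 completes the proof. □

*Necessity in part 4.* Use the three cones with $K=1$, $T_1=\mathrm{Id}$ and $x^\star=(0,0,1)$. Each iteration of Algorithm 1 consists of three steps of the form (2), the last two with zero third-stage step. If $x_n\to x^\star$, the intermediate points also converge to $x^\star$. A block of iterations gives a block of these steps, so Theorem 4.2 yields $\Theta_3=0$. This completes the proof of Theorem 4.1. □

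### 4.3 Application to generalized convex feasible sets

For nonempty closed convex sets $D_1,\dots,D_J\subset\mathbb R^N$, the minimizers of $g:=\frac12\sum_j\mathrm d(\cdot,D_j)^2$ form a generalized convex feasible set [4]. With the first and third stages omitted, Algorithm 1 becomes the under-relaxed cyclic projection method
$$x_{n+1}=\big(\mathrm{Id}+\lambda_n(P_{D_J}-\mathrm{Id})\big)\cdots\big(\mathrm{Id}+\lambda_n(P_{D_1}-\mathrm{Id})\big)x_n.\tag{11}$$

**Theorem 4.3** *Let $(\lambda_n)\subset(0,1]$ satisfy $\lambda_n\to0$ and $\sum_n\lambda_n=+\infty$. The following are equivalent.*

(i) *$\sum_n\lambda_n^3<+\infty$.*

(ii) *For every family such that $g$ has a minimizer, and every $x_0$, the sequence* (11) *converges to a minimizer of $g$.*

(iii) *For the three cones of Theorem 4.2, the sequence* (11) *is bounded for some $x_0$.*

*Proof* Assume (i), and apply Lemma 4.3 with $T_1=\mathrm{Id}$, $A_j=\mathrm{Id}-P_{D_j}$ and $S=\operatorname{argmin}g$. By (a), $\|x_n-z\|$ converges for every $z\in S$. By (b) and $\sum_n\lambda_n=+\infty$, we have $\liminf_n\mathrm d(x_n,S)=0$. Thus some cluster point lies in $S$, and the whole sequence converges to it. This proves (ii), which implies (iii).

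Assume (iii). Boundedness gives $x_{n+1}=x_n-\lambda_n\nabla g(x_n)+\mathcal O(\lambda_n^2)$. Put $\epsilon_n:=g(x_n)-\min g$. By convexity and boundedness, $\|\nabla g(x_n)\|^2\ge c\epsilon_n^2$ for some $c>0$. Since $\nabla g$ is Lipschitz continuous,
$$\epsilon_{n+1}\le\epsilon_n-c\lambda_n\epsilon_n^2+\mathcal O(\lambda_n^2).$$
Fix $\delta>0$. For large $n$, the gap decreases by at least $c\delta^2\lambda_n/2$ when $\epsilon_n\ge\delta$, and it increases by at most $o(1)$ otherwise. Since $\sum_n\lambda_n=+\infty$, it follows that $\limsup_n\epsilon_n\le\delta$.

Thus $\epsilon_n\to0$, and the first two coordinates of $x_n$ tend to zero. By (10), the third coordinate is nondecreasing, so it converges as well. Hence $x_n$ and the intermediate points converge to a point of $S$. Theorem 4.2 with $\alpha_n\equiv0$ gives (i). □

The implication (i)⇒(ii) follows readily from the estimates in [10], and the new content is the converse. For $\lambda_n=(n+1)^{-a}$ with $0<a\le1/3$, every trajectory of (11) on the three cones is unbounded, although least-squares solutions exist.

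### 4.4 Application to resource allocation and control

Algorithms 2 and 3 of [8] admit $\lambda_n=(n+1)^{-a}$ and $\alpha_n=(n+1)^{-b}$ with $0<a<b<1-a$.

In the resource allocation problem, the capacity constraints are polyhedral. If the negative utilities satisfy (A3), part 4 of Theorem 4.1 gives convergence for $b<3a$ with arbitrary nonempty closed convex demand sets. In this generality the bound is exact: translate the three cones and the quadratic objective so that $x^\star$ is interior to the capacity region. The capacity projections are then inactive near $x^\star$, and Theorem 4.2 applies. We do not claim that the bound is necessary for the half-space demands used in [8].

In the stochastic control problem, the first stage consists of a subspace and a set defined by a linear matrix inequality. Suppose that this inequality holds strictly at some point of the subspace and that the second stage has a solution. Then (P$_0$) holds, and part 2 gives convergence to the solution of the regularized problem for $b\le2a$.

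## 5 Conclusion and future work

We have determined the exact worst-case step-size conditions for the incremental triple-hierarchical algorithm on four types of constraints, under Assumption 4.1. The known quadratic condition cannot be relaxed for general mappings with a linear error bound. For projections with multipliers, its endpoint becomes admissible, and regularity of the sets raises the exponent as far as three. Three circular cones show that neither reordering nor adaptive steps in $[0,1]$ can raise it further.

Two questions are left open. The necessity proofs for (P$_0$) and (P$_\gamma$) use (S3), and we do not know the exact condition for (P$_0$) without it. Also, Lemma 4.2 depends on a fixed order of the first-stage projections. It would be useful to know whether the thresholds persist when that order changes between iterations.
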